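# Compactness and the Complexity of Containment for Unions of Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding $L(P)\subseteq L(Q)$, where $P$ is a finite set of regular patterns, $Q$ is a set of at most $k\ge2$ regular patterns, and the input has size $n$. Sato, Mukouchi and Zheng proved that the class $\mathcal{RP}^k$ of such sets $Q$ has compactness when $\sharp\Sigma\ge\max\{2k-1,4\}$. For fixed $k$, containment then takes linear time. We show that every smaller alphabet with at least two constants makes the problem hard.

For fixed $k$ and each such alphabet, containment is decidable in time $O(n^k\log n)$, while time $O(n^{k-\varepsilon})$ would give an exponential speed-up for satisfiability of arbitrary Boolean formulas. Unless that speed-up exists, the exponent is therefore $1$ with compactness and $k$ without it.

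When $k$ is part of the input and $(1+\varepsilon)k\le\sharp\Sigma\le2k-2$, non-containment is complete for nondeterministic polynomial time with $O(\log^2n)$ space, and is decidable in time $n^{O(\log n)}$. When $2\le\sharp\Sigma\le k+O(\log k)$, it is NP-complete. These completeness results are unconditional.

## 1 Introduction

A pattern is built from variables and from constants of a finite alphabet $\Sigma$, and it is *regular* if no variable is repeated. Its language consists of the strings that result when every variable is replaced by a nonempty string of constants. For instance, the language of $xaby$ consists of the strings in which $ab$ occurs away from both ends.

Pattern languages go back to Angluin[3], and Shinohara[16] showed that those of regular patterns are efficiently inferable from positive data. Arimura et al.[5] extended efficient inference to the class $\mathcal{RP}^k$ of sets of at most $k$ regular patterns, each set denoting a union. Their method assumes *compactness*: a regular pattern language contained in such a union is contained in one of its members. Arimura and Shinohara[4] proved compactness for $\sharp\Sigma\ge2k+1$. Sato et al.[15] found the exact condition $\sharp\Sigma\ge2k-1$ for $k\ge3$, and concluded that containment is efficiently decidable under it.

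This tells us when one particular test for containment is correct. It leaves open when containment itself is easy. The question matters because alphabets are usually small and fixed: over the four nucleotides, compactness fails already for three patterns. The known counter-examples involve a single critical variable, so one might hope that a few additional rules would repair the test just below the threshold.

We show that each failure of compactness can instead be amplified into a simulation of general computations (Theorem 12). This has two consequences.

First let $k\ge2$ and $\Sigma$ be fixed, with $\sharp\Sigma\ge2$. We give an algorithm with running time $O(n^k\log n)$. If compactness fails, we prove that the exponent $k$ is optimal, provided that satisfiability of Boolean formulas admits no exponential improvement on exhaustive search (Theorem 15). Over the twenty amino acids, for example, the exponent is $1$ for ten patterns and, under this proviso, $11$ for eleven patterns.

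Next let $k$ be part of the input, with the alphabet size a function of $k$. For large $k$ there are three ranges (Theorem 18).

| Number of constants | Non-containment |
|---|---|
| $\sharp\Sigma\ge2k-1$ | polynomial time [15] |
| $(1+\varepsilon)k\le\sharp\Sigma\le2k-2$ | complete for nondeterministic polynomial time with $O(\log^2n)$ space |
| $2\le\sharp\Sigma\le k+O(\log k)$ | NP-complete |

The middle range is decidable in time $n^{O(\log n)}$. Under the Satisfiability Hypothesis of Stearns and Hunt[18], this is nearly optimal, and the term $O(\log k)$ in the last range cannot be replaced by $\omega(\log k)$. Throughout $2\le\sharp\Sigma\le2k-2$, non-containment with parameter $k$ is XNLP-complete.

The closest earlier hardness result that we know is due to Kucherov and Rusinowitch[13]. They proved it coNP-complete to decide whether every instance of a regular pattern has a factor matching one of an unbounded number of regular patterns. That result does not locate a boundary in terms of $k$ and $\sharp\Sigma$. For intersections of $k$ arbitrary deterministic automata, de Oliveira Oliveira and Wehar[9] gave evidence that the exponent $k$ is optimal, and Fernau et al.[11] studied restricted automata. Those constructions do not yield regular patterns.

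Several ingredients come from elsewhere. Gate-by-gate reductions from formulas to string problems were developed by Abboud et al.[2] and Abboud and Bringmann[1]. The forced crossing in Lemma 14 is in the spirit of Bringmann[7]. Our courses resemble the counter machines with checks of Bodlaender et al.[6].

## 2 Regular Pattern Languages and Containment

Let $\Sigma$ be an alphabet of $\sigma=\sharp\Sigma\ge2$ constants. Substitutions map variables to nonempty patterns. We write $p\preceq q$ if $p=q\theta$ for a substitution $\theta$, and put $L(q)=\{w\in\Sigma^*\mid w\preceq q\}$. For finite sets of patterns, $L(Q)=\bigcup_{q\in Q}L(q)$, and $P\sqsubseteq Q$ means that each $p\in P$ satisfies $p\preceq q$ for some $q\in Q$.

All patterns below are regular. Inside a pattern, each $*$ denotes a new variable. When patterns are concatenated, their variables are renamed apart. Logarithms have base $2$, and running times refer to a random access machine.

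**Definition 1.** The class $\mathcal{RP}^k$ has *compactness* if, for every regular pattern $p$ and every $Q\in\mathcal{RP}^k$ with $L(p)\subseteq L(Q)$, some $q\in Q$ satisfies $L(p)\subseteq L(q)$.

We use two known results.

**Theorem 2 (Sato et al.[15], Theorems 17 and 21).** *Suppose $k\ge2$ and $\sigma\ge\max\{2k-1,4\}$. For a finite set $P$ of regular patterns and $Q\in\mathcal{RP}^k$, we have $L(P)\subseteq L(Q)$ if and only if $P\sqsubseteq Q$.*

**Lemma 3 (Sato et al.[15], Lemmas 10 and 13).** *Suppose $\sigma\ge3$ and $p\not\preceq q$. Let $x$ be a variable of $p$, and let $D=\{a\in\Sigma\mid p\{x:=a\}\preceq q\}$. Then $\sharp D\le2$. If $\sharp D=2$, then $p=p_1awxwbp_2$ for some patterns $p_1,p_2$ and some $w\in\Sigma^*$, where $D=\{a,b\}$.*

The relation $p\preceq q$ is decided by matching the constant blocks of $q$ greedily in $p$ (cf. Shinohara[16]). This can be done in linear time [12], or alternatively in logarithmic space.

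**Definition 4.** An instance of the *containment problem* consists of $k\ge2$, an alphabet $\Sigma$, a finite set $P$ of regular patterns, and $Q\in\mathcal{RP}^k$. The question is whether $L(P)\subseteq L(Q)$. The *size* $n$ is $k+\sigma$ plus the total length of the patterns.

Our reductions are unconditional. To read them as lower bounds, we use the following hypotheses on deterministic algorithms.

* **(FH)** There is no $\delta>0$ such that satisfiability of Boolean formulas $F$ with $v$ variables is decidable in time $2^{(1-\delta)v}|F|^{O(1)}$.
* **(SH)** There is no $\delta>0$ such that satisfiability of CNF formulas of bit length $m$ is decidable in time $O(2^{m^{1-\delta}})$ (Stearns and Hunt[18]).

FH follows from the corresponding hypothesis for CNF formulas of unbounded clause width (Cygan et al.[8]). We do not use the Exponential Time Hypothesis or its strong bounded-width form. The refutations of these announced in 2026 leave both the unbounded-width hypothesis and SH open [14].

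## 3 Upper Bounds for Containment

It suffices to treat each $p\in P$ separately. By repeating a pattern if necessary, we list $Q$ as $q_1,\dots,q_k$.

Until the end of Lemma 7 we use the following normalization. Take a new constant $\diamond$, and put $*\diamond$ in front of every pattern. A *text* is a string in $\diamond\diamond\Sigma^*$. The text $\diamond\diamond w$ matches a modified pattern exactly when $w$ matches the original one. A *witness* is a text in $L(p)\setminus L(Q)$.

For a modified pattern $r$ and a text $w$, we define the following.

* $v(w)$ is the largest position $v$ of a variable of $r$ such that $w\in L(r[1..v])$.
* The *current block* $C$ is the maximal, possibly empty, string of constants following that position.
* The *age* $\alpha(w)$ is $|w|-|w_0|$, where $w_0$ is the shortest prefix of $w$ in $L(r[1..v(w)])$.
* The *pending string* $\beta(w)$ is the longest suffix of $w$ that has length at most $\alpha(w)$ and is a prefix of $C$.

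The *state* of $r$ is the position $v(w)+|\beta(w)|$. It determines both $v(w)$ and $\beta(w)$.

**Lemma 5.** *Let $w,w'$ be texts, $z\in\Sigma^*$ and $a\in\Sigma$.*

*(i) $wz\in L(r)$ if and only if $\beta(w)z$ has a suffix in $L(r[v(w)+1..|r|])$.*

*(ii) If $\beta(w)=C$ and a variable follows $C$, then $v(wa)$ is the position of that variable and $\alpha(wa)=0$. Otherwise $v(wa)=v(w)$, $\alpha(wa)=\alpha(w)+1$, and $\beta(wa)$ is the longest suffix of $\beta(w)a$ that is a prefix of $C$.*

*(iii) Suppose that $v(w)<v(w')$, or that $v(w)=v(w')$ and $\beta(w)$ is a suffix of $\beta(w')$. Then $wz\in L(r)$ implies $w'z\in L(r)$.*

*Proof.* Put $v=v(w)$ and $w=w_0w_1$.

(i) Since $r[1..v]$ ends with a variable, $wz\in L(r)$ exactly when $w_1z$ has a suffix in $L(r[v+1..|r|])$. Such a suffix begins with $C$. Suppose it starts before $\beta(w)$. If this occurrence of $C$ reaches the end of $w$, the maximality of $\beta(w)$ is violated. If it ends earlier, a variable follows $C$ in $r$, and the maximality of $v$ is violated.

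(ii) Let $v'$ be the next variable position, if there is one. As $w\notin L(r[1..v'])$, we have $wa\in L(r[1..v'])$ exactly when $w_1$ ends with $C$. For the same reason, $wa$ cannot reach a later variable. The remaining statements follow from the definitions.

(iii) The second case is immediate from (i). In the first case, take the suffix of $\beta(w)z$ given by (i). The part of it matched by $r[v+1..v(w')]$ has more than $|C|\ge|\beta(w)|$ symbols. Hence the rest lies within $z$, and (i) applies to $w'$. □

Thus the states form a deterministic automaton with accepting state $|r|$. Its transitions are computed as in Knuth et al.[12]. The product of the $k+1$ automata has $O(n^{k+1})$ states for fixed $k$. To match our lower bound, we must save a factor $n$.

**Theorem 6.** *For fixed $k\ge2$ and $\Sigma$, containment is decidable in time $O(n^k\log n)$. In general, it is decidable in time $n^{O(k)}$.*

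*Proof.* Subscripts $1,2$ refer to $q_1,q_2$. For a text $w$, call the one of $q_1,q_2$ with the longer pending string the *leader*, taking $q_1$ in a tie. Call the other the *follower*.

The *key* of $w$ consists of the name of the leader and the states of all patterns except the follower. There are at most $2(|p|+2)(n+2)^{k-1}$ keys. The *rank* of $w$ is the pair
$$\bigl(v_1(w)+v_2(w),\ \mu(w)\bigr),\qquad \mu(w)=\min\{\alpha_1(w),\alpha_2(w)\},$$
ordered lexicographically. By Lemma 5(ii), appending a constant increases the rank.

The pending string of the follower is no longer than that of the leader, so its length is at most $\mu(w)$. It is therefore the longest suffix of the leader's pending string that has length at most $\mu(w)$ and is a prefix of the follower's block. Consequently, Lemma 5(iii) applied to the follower gives:

(∗) If $w,w'$ have the same key, $\operatorname{rank}(w)\le\operatorname{rank}(w')$, and $w'z$ is a witness, then $wz$ is a witness.

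Keep a priority queue of texts, represented by their states and ages, starting with $\diamond\diamond$. Repeatedly remove a text of least rank, and discard it if a text with its key was removed before. Otherwise *expand* it: test whether it is a witness, and insert its $\sigma$ extensions by one constant. Texts are removed in nondecreasing order of rank.

Suppose a witness exists. Among witnesses $wz$ with $w$ expanded, choose one with $z$ shortest. If $z=az'$, then $wa$ entered the queue. By (∗), some expanded text becomes a witness on appending $z'$, a contradiction. So $z$ is empty, and the algorithm finds a witness.

Each key is expanded at most once. Summing over $p\in P$ gives both bounds. □

The next lemma is a short-witness argument of the kind used by Kucherov and Rusinowitch[13].

**Lemma 7.** *Non-containment is accepted by a nondeterministic machine in time $n^{O(1)}$ and, simultaneously, space $O(k\log n)$.*

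*Proof.* Along a shortest witness, no vector of states repeats. The vector of the values $v$ changes $O(n)$ times. Consider a stretch in which it is constant. After $n+1$ symbols, every age is at least the length of the corresponding block. From then on, the longest pending string determines all the others. It is a prefix of a current block, so it has $O(n)$ possible values.

The witness therefore has length $O(n^2)$. The machine guesses $p$, and then guesses the witness symbol by symbol, storing only a counter and $k+1$ states. □

We also need an auxiliary estimate. It follows from Lemma 3 by a standard periodicity argument.

**Lemma 8.** *If $\sigma>k+2+2\log n$, then $L(P)\subseteq L(Q)$ if and only if $P\sqsubseteq Q$.*

*Proof.* Suppose $p\in P$ and $p\not\preceq q_i$ for all $i$. Fix a variable $x$ of $p$. Let $\mathcal W$ be the set of $w\in\Sigma^*$ such that $p$ has a factor $a(w)\,wxw\,b(w)$ with constants $a(w),b(w)$. Of two members of $\mathcal W$, the shorter is both a prefix and a suffix of the longer.

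Let $w$ be the shortest member with a given value of $b(w)$, and let $w'$ be any longer member. Then $d=|w'|-|w|$ is a period of $w'$. If $d\le|w|$, the prefix $w''$ of $w'$ of length $|w|-d$ is also a suffix of $w'$. It belongs to $\mathcal W$, and periodicity gives $b(w'')=b(w)$, a contradiction. Hence $|w'|+1\ge2(|w|+1)$.

So $b(w)$ takes at most $1+\log n$ values, and by symmetry so does $a(w)$. By Lemma 3, at most $k+2+2\log n$ constants $c$ satisfy $p\{x:=c\}\preceq q_i$ for some $i$. Substitute any other constant for $x$, which preserves $|p|$, and repeat. We end with a string in $L(p)\setminus L(Q)$. The converse is clear. □

## 4 Irredundant Covers and Walks

In this section we turn a counter-example to compactness into a device that chooses one of $k$ counters.

**Definition 9.** A *$k$-cover* consists of regular patterns $g,r_1,\dots,r_k$ and strings $z_1,\dots,z_k\in L(g)$ such that

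1. every $r_i$ begins and ends with a variable,
2. $L(g)\subseteq L(r_1)\cup\dots\cup L(r_k)$, and
3. $z_j\in L(r_i)$ if and only if $i=j$.

Its *size* is the total length of these patterns and strings.

**Lemma 10.** *If $k\ge2$ and $2\le\sigma<\max\{2k-1,4\}$, there is a $k$-cover of size $O(k^22^{\max\{\sigma-k,0\}})$.*

*Proof.* We distinguish three cases. The last two adapt Example 1, Lemma 19 and Example 2 of [15].

(a) Let $\sigma\le k$. Fix distinct $a,b\in\Sigma$, put $m=k-\sigma+1$, and let $g=*\,b\,x_1\cdots x_m*$. Take the following $k$ patterns and strings.

| Pattern | String | Range |
|---|---|---|
| $*c*$ | $abca^m$ | $c\in\Sigma\setminus\{a,b\}$ |
| $*ba^jb*$ | $aba^jba^{m-j}$ | $0\le j<m$ |
| $*ba^m*$ | $aba^{m+1}$ | |

Condition 2 follows by looking for the first constant other than $a$ among the $m$ symbols after the displayed $b$ of $g$. Condition 3 holds by inspection. Note that the last pattern requires at least $m+1$ symbols after its $b$.

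(b) Let $k<\sigma\le2k-2$. Put $m=\sigma-k+1$, so that $2\le m\le k-1$. Write $\Sigma$ as $\{a_1,b_1,\dots,a_m,b_m\}$ together with $k-1-m$ further constants. Define
$$w_1=\varepsilon,\qquad w_{i+1}=w_ib_ia_iw_i,\qquad W=w_{m+1},\qquad u_i=a_iw_ib_i.$$
Let $g=WxW$, and take the following $k$ patterns and strings.

| Pattern | String | Range |
|---|---|---|
| $*u_i*$ | $Wa_iW$ | $1\le i\le m$ |
| $*c*$ | $WcW$ | $c$ a further constant |
| $2\lvert W\rvert+2$ variables | $Wa_1b_2W$ | |

The string $W$ begins with $w_ib_ia_i$ and ends with $b_ia_iw_i$. So both $Wa_iW$ and $Wb_iW$ match $*u_i*$. Substitutions of length at least two are covered by the last pattern. This proves condition 2.

For condition 3, say that $a_i$ and $b_i$ have level $i$. For each $j\le m$, the string $W$ consists of copies of $w_j$ separated by pairs $b_ta_t$ with $t\ge j$, and no two successive pairs both have level $j$. The string $w_j$ uses only lower levels. Hence $u_j$ does not occur in $W$, nor in $WcW$.

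An occurrence of $u_j$ in $Wa_iW$ with $i\ne j$ must contain the middle symbol, so $i<j$. But the nearest symbols of level at least $j$ on its two sides enclose $w_ja_iw_j$, which is longer than $w_j$. So there is no such occurrence.

Finally, $u_j$ alternates between $a$-symbols and $b$-symbols, while $W$ ends with $a_1$ and begins with $b_1$. An occurrence of $u_j$ in $Wa_1b_2W$ would thus lie within $W$ or within $a_1b_2$, which is impossible. The other parts of condition 3 are clear.

(c) Let $k=2$ and $\Sigma=\{a,b,c\}$. Take $g=*a*b*$, $r_1=*ab*$, $r_2=*c*$, $z_1=aaabb$ and $z_2=aacbb$. □

A $k$-cover with $k\ge2$ violates compactness. So for $k\ge2$, Theorem 2 and Lemma 10 apply exactly to the compact and the non-compact cases, respectively.

A *walk* is a sequence of vectors in $\mathbb Z^k$, each with coordinate sum $0$, in which no coordinate decreases by more than $1$ in one step. Each coordinate then changes by a number in $[-1,k-1]$ at each step. By moving one unit at a time from one coordinate to another, and then waiting, we obtain:

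(W) If $y,y'$ have coordinate sum $0$ and $\|y-y'\|_1\le2\ell$, there is a walk of $\ell$ steps from $y$ to $y'$ in which every coordinate is monotone.

**Definition 11.** A *course* of width $k$ and duration $T$ with $c$ colors consists of a map $\chi:\{1,\dots,T\}\to\{1,\dots,c\}$ and sets $J_{i,\gamma}\subseteq\mathbb Z$ for $1\le i\le k$ and $1\le\gamma\le c$. A *run* is a walk $y(0),\dots,y(T)$ with $y(0)=y(T)=0$ such that
$$\operatorname{pos}_i(t):=(k+1)t+y_i(t)\in J_{i,\chi(t)}\qquad(1\le i\le k,\ 1\le t\le T).$$

On any walk from $0$ to $0$, the value $\operatorname{pos}_i(t)$ increases from $0$ to $M=(k+1)T$. So only $J_{i,\gamma}\cap[0,M]$ matters, and we represent each set by a table on this interval.

**Theorem 12.** *Given a $k$-cover of size $h$ over $\Sigma$, and a course of width $k$ and duration $T$ with $c$ colors, one can construct regular patterns $p,q_1,\dots,q_k$ over $\Sigma$ such that*
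$$L(p)\not\subseteq L(q_1)\cup\dots\cup L(q_k)\iff\text{the course has a run}.$$
*Their total length and the construction time are $O(k^2Tc(h+c))$. The construction can also be done in logarithmic space.*

*Proof.* Fix distinct $a,b\in\Sigma$. Define *markers* $E_\gamma=ab^{h+\gamma}a$ for $1\le\gamma\le c+2$, and write $A=E_{c+1}$ and $B=E_{c+2}$. Put $z_0=z_1\cdots z_k$. By conditions 1 and 3 of a cover, $z_0\in L(r_i)$ for all $i$.

For a set $\Gamma$ of colors and a pattern $z$, define the *frame*
$$\langle\Gamma,z\rangle=\Bigl(\prod_{\gamma\in\Gamma}aE_\gamma\Bigr)\,aA\,z\,B.$$
Products over colors are taken in increasing order. Let $\Gamma_0$ be the set of all colors, and put
$$p=\prod_{t=1}^T\Bigl[\bigl(\langle\Gamma_0,g\rangle\,\langle\Gamma_0,z_0\rangle\bigr)^k\,\langle\Gamma_0\setminus\{\chi(t)\},z_0\rangle\Bigr]\cdot a.$$
The $t$-th bracket is *stage* $t$. Its three kinds of frames, in the order written, are *choice*, *full* and *test* frames.

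For $0\le j\le M$, define the *cell*
$$C_i(j)=\Bigl(\prod_{\gamma\,:\,j\in J_{i,\gamma}}*\,E_\gamma\Bigr)*A\,r_i\,B,$$
and put $q_i=C_i(0)C_i(1)\cdots C_i(M)\,*$. The bounds on length, time and space are immediate.

A frame $\langle\Gamma,z\rangle$ matches $C_i(j)$ whenever $z\in L(r_i)$ and $\Gamma$ contains every $\gamma$ with $j\in J_{i,\gamma}$. Each cell begins with a variable, which can also absorb any preceding frames.

*Suppose that there is no run.* Let $w\in L(p)$. Each choice frame of $w$ is filled with a string of $L(g)$. Assign to it an *owner* $i$ such that this string lies in $L(r_i)$. Let $y_i(t)$ be the number of choice frames owned by $i$ in the first $t$ stages, minus $t$. This defines a walk starting at $0$.

Call the full frames and the choice frames owned by $i$ the *$i$-frames*. The first $t$ stages contain $\operatorname{pos}_i(t)$ of them, and each matches every cell of $q_i$.

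If $y(T)\ne0$, then $y_i(T)>0$ for some $i$. There are at least $M+1$ $i$-frames, and so $w\in L(q_i)$.

If $y(T)=0$, then $j=\operatorname{pos}_i(t)\notin J_{i,\chi(t)}$ for some $i$ and $t$, because $y$ is not a run. The test frame of stage $t$ matches $C_i(j)$. It is preceded by $j$ $i$-frames and followed by $M-j$ of them. Again $w\in L(q_i)$.

*Suppose that $y$ is a run.* In stage $t$, fill exactly $1+y_i(t)-y_i(t-1)$ choice frames with $z_i$. These numbers are nonnegative and have sum $k$. We obtain a string $w\in L(p)$, in which $i$ owns the choice frames filled with $z_i$.

Assume that $w=q_i\theta$ for some $i$ and $\theta$. The string between $A$ and $B$ in any frame has length at most $h$ and is flanked by $a$'s. So markers occur in $w$ only where they are displayed.

The *span* of a cell is the interval of frames from the one containing the image of its $A$ to the one containing the image of its $B$. The spans of successive cells are disjoint and in increasing order. Call a choice frame *useless* if its owner is not $i$. By condition 3, a span cannot be a single useless frame. Every choice frame is followed by a full frame, so every span contains a frame that is not useless. Let $f(j)$ be the first such frame in the span of $C_i(j)$.

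List the $i$-frames as $F_0<\dots<F_{M-1}$, and let $F_M$ be a fictitious frame after the end of $w$. Choose the least $j$ with $f(j)<F_j$. It exists since $f(M)<F_M$. It is positive since only a useless frame can precede $F_0$. Thus
$$F_{j-1}\le f(j-1)<f(j)<F_j.$$
It follows that $f(j)$ is the test frame of some stage $t$, and that $j=\operatorname{pos}_i(t)$. The frame immediately before it is full, so that frame is $F_{j-1}=f(j-1)$.

The span of $C_i(j-1)$ therefore ends in that full frame, and the span of $C_i(j)$ begins in the test frame. All markers of $C_i(j)$ preceding its $A$ must then be mapped into the test frame. Since $y$ is a run, $E_{\chi(t)}$ is one of them. But the test frame does not contain it. This contradiction shows that $w\notin L(q_i)$ for all $i$. □

## 5 The Exponent $k$ and Compactness

Throughout this section, $k\ge2$ is fixed. In the *$k$-tuple problem* we are given a Boolean formula $F$, whose variables are divided into $k$ groups, and for each group $i$ a list $U_i$ of $N$ assignments to it. The question is whether $F(u_1,\dots,u_k)$ is true for some $u_i\in U_i$.

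We shall reduce this problem to a course whose duration is linear in $N$ and whose number of colors does not depend on $N$. We first evaluate $F$ on a single tuple. Put $\zeta=(k-1,-1,\dots,-1)\in\mathbb Z^k$.

**Lemma 13.** *For a formula $F$ there are integers $\omega\ge0$ and $\ell\ge2$, both bounded by a polynomial in $|F|$, and polynomial-time computable sets*
$$Y_{i,\varphi}(u_i)\subseteq[-\omega,\omega]\qquad(1\le i\le k,\ 1\le\varphi\le\ell),$$
*each depending only on the assignment $u_i$ to group $i$, with the following properties.*

*(i) The sets with $\varphi=1$ or $\varphi=\ell$ are contained in $\{0\}$.*

*(ii) $F(u_1,\dots,u_k)$ is true if and only if there is a walk $e(1),\dots,e(\ell)$ with $e_i(\varphi)\in Y_{i,\varphi}(u_i)$ for all $i,\varphi$.*

*Proof.* By Spira[17], a formula can be converted in polynomial time into an equivalent one of logarithmic depth. After pushing negations down and duplicating subformulas, we may assume that $F$ is a complete binary tree of $\wedge$- and $\vee$-gates, with literals at the leaves and depth $1\le D=O(\log|F|)$.

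Call the $k$ sets with a given $\varphi$ a *column*, and a walk as in (ii) a *passage*. A *zero column* has all its sets equal to $\{0\}$. For subformulas of depth $d$ we use the parameters
$$\omega_0=0,\quad \ell_0=1,\qquad \omega_{d+1}=k(\omega_d+k),\quad \ell_{d+1}=2\ell_d+2\omega_{d+1}+2.$$
Both $\omega_D$ and $\ell_D$ are $2^{O(D)}$, as required.

For a literal in group $i$, take a zero column, but make its $i$-th set empty if $u_i$ falsifies the literal.

For a conjunction of two formulas of depth $d$, concatenate their columns, and add zero columns up to length $\ell_{d+1}$.

For a disjunction, let $Y',Y''$ be the sets of the two subformulas, and put $\Delta=\omega_d+k$. Take, in order:

1. one zero column;
2. $\omega_{d+1}$ columns with all sets equal to $[-\omega_{d+1},\omega_{d+1}]$;
3. the $\ell_d$ columns with sets $(Y'_{i,\varphi}+\Delta\zeta_i)\cup(Y''_{i,\varphi}-\Delta\zeta_i)$;
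4. another $\omega_{d+1}$ columns as in part 2;
5. zero columns up to length $\ell_{d+1}$.

A passage for either subformula can be shifted by $\pm\Delta\zeta$ and connected to $0$ at both ends by (W).

Conversely, consider a passage of the new columns. In the first column of part 3 its coordinates are $\eta_i\Delta\zeta_i$ with $\eta_i=\pm1$. Their sum is zero, so $(k-1)\eta_1=\eta_2+\dots+\eta_k$, and all signs agree. In each coordinate the two shifted sets lie on opposite sides of $0$, at distance at least $k$ from it. No step can cross between them. Undoing the shift gives a passage for one of the two subformulas. □

**Lemma 14.** *From an instance of the $k$-tuple problem one can construct, in time $N|F|^{O(1)}$, a course of width $k$ and duration $N|F|^{O(1)}$ with $|F|^{O(1)}$ colors, which has a run if and only if the instance is positive.*

*Proof.* Add to group $1$ a variable $\xi$ that is false in all members of $U_1$. Let $u^\circ$ be an assignment to group $1$ that makes $\xi$ true. Apply Lemma 13 to $F\vee\xi$, and put
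$$K=\ell+2\omega+k,\qquad R=2K,\qquad H=2k+2.$$
Note that $(k+1)R=KH$. By repeating fewer than $kH$ entries in each list, we may assume $\gcd(N,kH)=1$.

For $\pi\in\mathbb Z$, let $u_i(\pi)$ be entry number $\pi\bmod N$ of $U_i$, with one exception: $u_1(\pi)=u^\circ$ when $\pi\equiv0$ or $\pi\equiv k\pmod H$.

Let $\rho_0=NH$ and $T=(2\rho_0+N+2)R$. For $\rho_0\le\rho\le\rho_0+N+1$, *round* $\rho$ consists of the times $\rho R+\varphi$ with $1\le\varphi\le\ell$. The color of such a time records $\varphi$, and whether the round is the first, the last or neither. The $i$-th set for this color is
$$\{K\pi+(k+1)\varphi+e\mid\pi\in\mathbb Z,\ e\in Y_{i,\varphi}(u_i(\pi))\}.$$
For $i=1$, we restrict $\pi$ to $\pi\equiv0\pmod H$ in the first round and to $\pi\equiv k\pmod H$ in the last. All other times share one color, whose sets are $\mathbb Z$. There are $3\ell+1$ colors.

The condition on a run at time $\rho R+\varphi$ now reads
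$$y_i=Ks_i+e_i,\qquad s_i\in\mathbb Z,\quad e_i\in Y_{i,\varphi}\bigl(u_i(H\rho+s_i)\bigr),\tag{1}$$
with $s_1\equiv0\pmod H$ in the first round and $s_1\equiv k\pmod H$ in the last.

*Suppose that there is a run.* Since $K-2\omega>k$, the vector $s$ in (1) is unique and stays constant during a round. At both ends of a round we have $e=0$. Hence $\sum_is_i=0$, and the vectors $e$ form a passage.

From the end of one round to the beginning of the next there are $R-\ell+1<2K$ steps. So each $s_i$ decreases by at most $1$, and hence $s_1$ changes by a number in $[-1,k-1]$.

Consider the earliest round with $s_1\not\equiv0\pmod H$. There $s_1$ is congruent to one of $-1,1,\dots,k-1$, and thus to neither $0$ nor $k$. In this round all $k$ assignments come from the lists, and $\xi$ is false. By Lemma 13, they satisfy $F$.

*Suppose that the entries numbered $n_1,\dots,n_k$ satisfy $F$.* Choose $\rho^*$ in $[\rho_0+1,\rho_0+N]$ with $kH\rho^*\equiv\sum_in_i\pmod N$. By the Chinese remainder theorem, choose $s_1\in[0,NH)$ with
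$$s_1\equiv k-1\pmod H,\qquad H\rho^*+s_1\equiv n_1\pmod N.$$
For $i\ge3$, choose $s_i\in[0,N)$ with $H\rho^*+s_i\equiv n_i\pmod N$. Put $s_2=-\sum_{i\ne2}s_i$. The choice of $\rho^*$ gives $H\rho^*+s_2\equiv n_2\pmod N$.

In (1), use $s^-=s-\zeta$ in the rounds before $\rho^*$, use $s$ in round $\rho^*$, and use $s^+=s+(1,-1,0,\dots,0)$ afterwards. Round $\rho^*$ has a passage because $F$ is true. Every other round has one because $s_1^-\equiv0$ and $s_1^+\equiv k\pmod H$, which makes $\xi$ true.

There are at least $K$ steps between consecutive rounds. So we can go from $Ks^-$ to $Ks$ by $K$ steps $\zeta$, and from $Ks$ to $Ks^+$ by $K$ steps $(1,-1,0,\dots,0)$. Finally,
$$\|Ks^\pm\|_1\le4KNH=2\rho_0R.$$
By (W), we can join $y(0)=0$ to the first round and the last round to $y(T)=0$. This gives a run. □

We can now prove the main result for fixed $k$.

**Theorem 15.** *Fix $k\ge2$ and an alphabet with $\sigma\ge2$.*

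*(i) If $\sigma\ge\max\{2k-1,4\}$, containment is decidable in time $O(n)$.*

*(ii) Otherwise, containment is decidable in time $O(n^k\log n)$. If it is decidable in time $O(n^{k-\varepsilon})$ for some $0<\varepsilon<1$, even only for $\sharp P=1$, then the $k$-tuple problem is decidable in time $N^{k-\varepsilon}|F|^{O(1)}$, and satisfiability of formulas $F$ with $v$ variables is decidable in time $2^{(1-\varepsilon/k)v}|F|^{O(1)}$.*

*Proof.* (i) By Theorem 2, it suffices to test $P\sqsubseteq Q$. Pairs with $|q|>|p|$ can be skipped, and every other pair takes time $O(|p|)$.

(ii) The upper bound is Theorem 6. Lemma 10 gives a $k$-cover of constant size. Lemma 14 and Theorem 12 transform the $k$-tuple problem into non-containment with $\sharp P=1$ and size $N|F|^{O(1)}$, in time of the same order. This gives the first consequence.

For the second, divide the variables evenly into $k$ groups and list all assignments to each group, as in Williams[19]. After padding the lists, $N=2^{\lceil v/k\rceil}$. □

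**Corollary 16.** *Assume FH. For fixed $k\ge2$ and $\Sigma$ with $\sigma\ge2$, the following are equivalent:*

*(i) $\mathcal{RP}^k$ has compactness;*

*(ii) containment is decidable in linear time;*

*(iii) containment is decidable in time $O(n^{k-\varepsilon})$ for some $\varepsilon>0$.*

## 6 Unbounded $k$ and the Number of Constants

When $k$ may grow, the coordinates of a walk can hold the work tape of a machine.

**Lemma 17.** *Fix a nondeterministic Turing machine with a read-only input tape and one work tape. Suppose that its computations on input $u$ take at most $T_0$ steps and use at most $S$ cells. Let $k\ge5$ and $2\le\sigma\le2k-2$. From $u,S,T_0,k,\sigma$, one can construct a regular pattern $p$ and a set $Q\in\mathcal{RP}^k$ over $\sigma$ constants such that the machine accepts $u$ if and only if $L(p)\not\subseteq L(Q)$. The construction takes time polynomial, and space logarithmic, in*
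$$\lambda=|u|+k+T_0+2^{S/k}+2^{\sigma-k}.$$

*Proof.* We first simulate the machine by a program on $k$ integer registers, all initially $0$. An *instruction* specifies a set of active registers and a set of permitted values for each of them. It nondeterministically replaces their contents by permitted values with the same sum, and fails if this is impossible.

Divide the work tape into $m=k-3$ blocks of $\lceil S/m\rceil$ cells. The *description* of a block consists of its contents and, if the work head is in it, the state and both head positions. Encode descriptions as numbers in $[0,N)$, where $N=\lambda^{O(1)}$.

Register $j\le m$ holds $\nu_jd_j$, where $d_j$ describes block $j$, and $\nu_j$ is $1$ for odd $j$ and $N$ for even $j$. The sum of registers $j$ and $j+1$ lies in $[0,N^2)$ and determines both descriptions. Call it their *code*. The three remaining registers are $C,C',G$. The first instruction sets up the initial configuration, with $C=C'=0$ and with $G$ making the total sum zero.

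For $e\in[0,N^4)$, put $\operatorname{in}(e)=\lfloor e/N^2\rfloor$ and $\operatorname{out}(e)=e\bmod N^2$. Let $\mathcal E_j$ consist of those $e$ for which $\operatorname{in}(e)=\operatorname{out}(e)$, or for which one machine step within blocks $j,j+1$ changes the code $\operatorname{in}(e)$ into $\operatorname{out}(e)$. Consider the following three instructions, where a dash marks an inactive register.

| | $i\in\{j,j+1\}$ | $C$ | $C'$ | $G$ |
|---|---|---|---|---|
| 1 | $0$ | $N^2e+\operatorname{in}(e)$ | $-N^2e'$ | – |
| 2 | – | $N^2e''+\operatorname{out}(e'')$ | – | any value in $[-kN^6,kN^6]$ |
| 3 | $\nu_id$ with $0\le d<N$ | $0$ | $0$ | – |

Here $e,e',e''$ range independently over $\mathcal E_j$.

In instruction 1, the old code must equal $N^2(e-e')+\operatorname{in}(e)$. This forces $e=e'$, and the old code is $\operatorname{in}(e)$. Instruction 2 can choose any $e''$. In instruction 3, the new code must equal $N^2(e''-e)+\operatorname{out}(e'')$. This forces $e''=e$, and the new code is $\operatorname{out}(e)$. Conversely, every $e\in\mathcal E_j$ with the right value of $\operatorname{in}(e)$ can be executed in this way. Thus the three instructions perform an optional machine step within blocks $j,j+1$.

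Apply them for $j=1,\dots,m-1$, and repeat this sweep $T_0$ times. We may assume that the machine accepts with its work head on the first cell. Add an instruction with only register $1$ active, permitting only accepting descriptions. Finish with an instruction that sets all registers to $0$. The program has a successful execution exactly when the machine accepts. All register values lie in $[-kN^6,kN^6]$.

We now turn the program into a course, in which $y$ is $k$ times the vector of registers between instructions. Give each time its own color, so that $y_i(t)$ can be restricted to an arbitrary set. Allot $k^3N^6$ steps to each instruction.

* For an inactive register $i$, require $y_i\in k\mathbb Z$ at all these steps. A step changes $y_i$ by a number in $[-1,k-1]$, so this keeps it constant.
* For an active register $i$, require only that $y_i$ be $k$ times a permitted value after the last step.

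Every run gives a successful execution, and the converse follows from (W).

By Lemma 10 there is a $k$-cover of size $\lambda^{O(1)}$, so Theorem 12 gives $p$ and $Q$. The tables of the course and the cover can be written out using a constant number of counters bounded by $\lambda^{O(1)}$. In particular, the $j$-th pair of symbols of $W$ in Lemma 10(b) is $b_ta_t$, where $2^{t-1}$ is the largest power of $2$ dividing $j$. This proves the bounds on time and space. □

Let $\mathrm{NSC}^2$ be the class of languages accepted nondeterministically in polynomial time and, simultaneously, space $O(\log^2n)$.

The class XNLP consists of the problems with a parameter $\kappa$ that are accepted nondeterministically in time $f(\kappa)n^{O(1)}$ and, simultaneously, space $f(\kappa)\log n$, for a computable $f$ (Elberfeld et al.[10], Bodlaender et al.[6]). Its reductions use space $f(\kappa)+O(\log n)$ and bound the new parameter in terms of $\kappa$. Hardness for XNLP implies hardness for every class $\mathrm W[t]$. For the other classes we use polynomial-time many-one reductions.

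For a function $s$, let $\mathrm{CONT}[s]$ be the containment problem restricted to instances with $\sigma=s(k)$.

**Theorem 18.** *Let $s$ be computable in logarithmic space from $k$ in unary, with $2\le s(k)\le2k-2$ for all $k\ge2$.*

*(i) The complement of $\mathrm{CONT}[s]$, with parameter $k$, is XNLP-complete.*

*(ii) If $s(k)\ge(1+\varepsilon)k$ for some $\varepsilon>0$ and all large $k$, then the complement of $\mathrm{CONT}[s]$ is $\mathrm{NSC}^2$-complete, and $\mathrm{CONT}[s]$ is decidable in time $2^{O(\log^2n)}$.*

*(iii) If $s(k)\le k+O(\log k)$, then $\mathrm{CONT}[s]$ is coNP-complete.*

*(iv) Assume SH. Then $\mathrm{CONT}[s]$ is not decidable in time $2^{O((\log n)^{2-\delta})}$ for any $\delta>0$. Moreover, it is not coNP-hard if $(s(k)-k)/\log k\to\infty$.*

*Proof.* We always apply Lemma 17 with $\sigma=s(k)$.

(i) Membership is Lemma 7. For a machine using $S=f(\kappa)\log|u|$ cells, take $k=f(\kappa)+5$. Then $2^{S/k}\le|u|$, so $\lambda$ is bounded by a computable function of $\kappa$ times a polynomial in $|u|$. Lemma 17 gives the required reduction.

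(ii) If $s(k)>k+2+2\log n$, Lemma 8 reduces the problem to $P\sqsubseteq Q$, which is decidable in logarithmic space. Otherwise $k=O(\log n)$, and Lemma 7 and Theorem 6 give the two upper bounds.

For hardness, let $S=O(\log^2|u|)$ and $T_0=|u|^{O(1)}$, and take $k=\lceil\log|u|\rceil+5$. Then $2^{S/k}$ and $2^{\sigma-k}\le2^k$ are polynomial in $|u|$, and so is $\lambda$.

(iii) Membership is again Lemma 7. For a polynomial-time machine, take $k=S+5$. Then $2^{S/k}\le2$ and $2^{\sigma-k}\le k^{O(1)}$, so $\lambda$ is polynomial in $|u|$.

(iv) Satisfiability of a CNF formula of bit length $m$ is accepted nondeterministically in polynomial time with $S=O(m)$. Taking $k=\lceil\sqrt m\,\rceil+5$ gives an instance of size $2^{O(\sqrt m)}$, constructed in time $2^{O(\sqrt m)}$. We may assume $\delta<1$. An algorithm with the stated running time would then decide satisfiability in time $2^{O(m^{1-\delta/2})}$, contrary to SH.

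Finally, suppose $(s(k)-k)/\log k\to\infty$. On instances not settled by Lemma 8 we have $s(k)-k\le2+2\log n$, and hence $k\le n^{o(1)}$. By Theorem 6, $\mathrm{CONT}[s]$ is decidable in time $2^{n^{o(1)}}$. If it were coNP-hard, satisfiability would be decidable in time $2^{m^{o(1)}}$, again contrary to SH. □

In particular, the condition under which Sato et al. obtained a polynomial-time algorithm cannot be relaxed by even one constant, unless SH fails.

**Corollary 19.** *Let $k\ge3$ be part of the input. Containment over $2k-1$ constants is decidable in polynomial time. Containment over $2k-2$ constants is decidable in polynomial time if and only if $\mathrm{NSC}^2\subseteq\mathrm P$, and this inclusion is false under SH.*
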